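# A Geometric-Mean Rate for Collective Deconvolution with Unknown Noise and Many Randomly Miscalibrated Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

In collective deconvolution, introduced by Shah and Song, the rows of an $m\times n$ matrix are increasing bi-Lipschitz functions of a latent column variable. A random fraction $p$ of the entries is seen through noise of unknown law, and the aim is to estimate the distribution of every row. For identical rows and Gaussian noise, the worst-case squared $L^2$ error is at least $1/(mp)$ up to logarithms.

We show that a small random calibration error in each row, present at all dyadic scales, removes this barrier. Start from arbitrary bi-Lipschitz rows, perturb them in this way, and suppose that $m\ge\sqrt n$ and $mp,np\ge1$. For any conditionally independent, centered sub-Gaussian noise, a polynomial-time algorithm has expected squared error at most
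$$(np)^{-2/3}+(np)^{-1/3}(mp)^{-1/2},$$
up to logarithms. A matching lower bound holds around every choice of starting rows, even under known Gaussian noise. The second term is the geometric mean of $1/(mp)$ and the rate of isotonic regression. In particular, the error can be polynomially small when each column is measured only once on average.

## 1 Introduction

Deconvolution asks for the law of a signal from noisy measurements of it. With Gaussian noise, the best rates over the usual smoothness classes are logarithmic in the sample size, even when the noise law is known [2, 3]. Repeated measurements make it possible to work without knowing the noise [4]. A bounded number of them still leaves the rate logarithmic.

Shah and Song [1] arranged the measurements in a partially observed $m\times n$ matrix. Each column carries a latent value, and each row responds to it through its own increasing function. Identical rows give the model of repeated measurements. They proved a logarithmic rate for the row distributions and conjectured that this collective problem is much easier than ordinary deconvolution. Their conjectured squared error is $(\log(np)/np)^{2/3}$, as in isotonic regression with $np$ observations.

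The route they proposed is to denoise the matrix and then read off the distributions. However, a column has only about $mp$ observed entries, so under Gaussian noise its latent value can be located only to squared accuracy $1/(mp)$. The remaining question is whether the distributions can be estimated much more accurately than the columns can be located.

For identical rows they cannot. We show that they can once the rows differ by small, rough, random calibration errors, although those errors are unknown to the statistician. We also determine the size of the gain.

### 1.1 Our Contribution

We fix arbitrary bi-Lipschitz rows and add to each an independent random Lipschitz function of the column's mean level. The amplitude may be as small as $1/\log(mn)$. The noise is centered, sub-Gaussian and conditionally independent across rows. Its law may depend on the row and on the latent value.

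Theorem 1 bounds the risk of a polynomial-time algorithm whenever $mp,np\ge1$. Theorem 2 gives a lower bound for all estimators, including those that pool rows. The two agree up to logarithms when $m^5p\ge n^2$, and in particular when $m\ge\sqrt n$.

**Table 1.** Bounds on $\mathbb E\max_i\|\hat F_i-F_i\|_{L^2}^2$, up to powers of $\log(mn)$, for $m\ge\sqrt n$ and $1\le mp\le(np)^{2/3}$.

| Rows | Noise | Bound |
|---|---|---|
| Identical, worst case | Known Gaussian | At least $(mp)^{-1}$ (Proposition 1) |
| Randomly miscalibrated | Known Gaussian | At least $(np)^{-1/3}(mp)^{-1/2}$ (Theorem 2) |
| Randomly miscalibrated | Unknown sub-Gaussian | At most $(np)^{-1/3}(mp)^{-1/2}$ (Theorem 1) |

For example, let $m=\sqrt n$ and $p=1/m$. A constant fraction of the columns is then empty, and identical rows permit only a logarithmic rate. With miscalibrated rows the optimal squared error is $n^{-1/6}$, up to logarithms.

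The gain arises because a step function of the latent value is close to a linear combination of the rows, with coefficients of polynomial size. The algorithm finds these combinations without estimating the noise law.

### 1.2 Related Work

#### 1.2.1 Deconvolution

Gassiat, Le Corff and Lehéricy [5] showed that dependence between the coordinates of a signal can identify it under unknown noise, with logarithmic rates. For $t$ identical binary measurements per unit, Vinayak et al. [6] obtained the Wasserstein rate $(t\log n)^{-1/2}$ in an intermediate range of $t$. Lee and Kennedy [7] treat smooth mixing densities in that model, and Durot and Mukherjee [8] treat vanishing additive noise. In these two models, the resolution improves on the noise level of one unit by only a logarithmic factor.

Proposition 1 is a standard moment-matching bound of the same kind, included for comparison. Our bounds on divergences between Gaussian mixtures follow Wu and Yang [9].

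#### 1.2.2 Isotonic Regression and Seriation

Flammarion, Mao and Rigollet [10] determined the rate for estimating a permuted monotone matrix, up to logarithms. Rigollet and Weed [11] connected uncoupled isotonic regression to deconvolution. Douglas [12] analyzed ranking followed by smoothing for nonparametric item response curves. The first step of our algorithm is a procedure of that type, as is the ranking step of [1].

#### 1.2.3 Latent Variable Models and Smoothed Analysis

Our perturbation model is a smoothed analysis in the sense of Spielman and Teng [13]. Bhaskara et al. [14] and Anderson et al. [15] showed that perturbation and high dimension make finite mixtures easier to learn. Hu and Schennach [16] identify continuous latent variables under injectivity assumptions. Lo and Khoo [17] study the recovery of piecewise linear curves from moments under Gaussian noise. We know of no published result giving the rate in Table 1.

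Several of our tools are classical: McWeeny's cubic iteration for idempotents [18], diagonal deletion in spectral methods [19], and the median-of-means device in normed spaces [20].

## 2 Problem Setup

### 2.1 Model

Fix $\kappa\ge6$ and $\sigma>0$. Let $\mathcal G$ consist of the functions $[0,1]\to[0,1]$ whose difference quotients lie in $[1/\kappa,\kappa]$. The signal matrix is
$$A(i,j)=g_i(\theta_j),\qquad g_i\in\mathcal G,$$
where the $\theta_j$ are i.i.d. uniform on $[0,1]$. Let $F_i$ be the distribution function of $g_i(\theta_1)$.

#### 2.1.1 Measurement Model

We observe $Z(i,j)=A(i,j)+N(i,j)$ when $M(i,j)=1$. The $M(i,j)$ are i.i.d. Bernoulli$(p)$ and independent of everything else.

Given the functions $g_i$, the pairs $(\theta_j,N(\cdot,j))$ are i.i.d. Given also $\theta_j$, the variables $N(1,j),\dots,N(m,j)$ are independent and satisfy
$$\mathbb E\,e^{\lambda N(i,j)}\le e^{\sigma^2\lambda^2/2}\qquad(\lambda\in\mathbb R).$$
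Their laws are otherwise arbitrary. For instance, $Z(i,j)$ may be Bernoulli with mean $A(i,j)$ when $\sigma\ge1/2$.

#### 2.1.2 Random Calibration Errors

A *base* is any collection of functions $g_1^0,\dots,g_m^0:[0,1]\to[1/4,3/4]$ with difference quotients in $[2/\kappa,\kappa/2]$. Let $\bar g$ be their average. We call $V=\bar g(\theta)$ the *level* of a column.

Let $\psi_{lk}(v)=(1-|2^lv-k|)_+$ be the dyadic hat functions, and let the $\xi_{ilk}$ be i.i.d. uniform on $[-1,1]$, independent of the $\theta_j$. We set
$$g_i=g_i^0+W_i\circ\bar g,\qquad W_i=\sum_{l\ge0}\rho_l\sum_{k=0}^{2^l}\xi_{ilk}\psi_{lk},\qquad \rho_l=\frac{\tau\,2^{-l}}{(l+1)^2}.\tag{1}$$
Put $L=\log(mn)$. Throughout the paper we assume
$$mp\ge1,\qquad np\ge1,\qquad 1/L\le\tau\le1/(2\kappa^2).\tag{2}$$
Since $|W_i|\le2\tau$ and $W_i$ is $4\tau$-Lipschitz, every $g_i$ belongs to $\mathcal G$.

When the base rows coincide, the model reads $Z(i,j)=V_j+W_i(V_j)+N(i,j)$. It describes one signal measured by $m$ slightly miscalibrated instruments. The rows are then i.i.d., as in the latent variable model of [1].

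We write $g_i(\theta)=\gamma_i(V)$. The level $V$ has density between $1/\kappa$ and $\kappa$ on an interval $\mathcal I$ of length at least $1/\kappa$. The difference quotients of $\gamma_i$ lie in $[\kappa^{-2},\kappa^2]$.

### 2.2 Problem Statement

We use the risk of [1], with the expectation also taken over the calibration errors:
$$\mathrm{Risk}(\hat F)=\mathbb E\max_{i\le m}\|\hat F_i-F_i\|_{L^2[0,1]}^2.$$

**Question.** What is the smallest risk attainable without knowing the base, the calibration errors or the noise laws? Can it be attained efficiently?

Constants $c,C>0$ depend only on $\kappa$ and $\sigma$. We write $a\lesssim b$ if $a\le CL^{c'}b$ for an absolute constant $c'$, and $a=\tilde O(b)$ if $|a|\lesssim b$. The notation $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ on matrices is the operator norm, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

## 3 Algorithm

The algorithm first sorts the columns into bins of width $w$. Inside a bin, the average of the rows is nearly a linear function of $V$. Repeated application of
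$$\phi(x)=\tfrac12(3x-x^3)$$
would turn this linear function into a sharp step. After each application we regress back onto linear combinations of the rows, so only moments of order at most four are needed. The resulting steps serve as the design for an isotonic regression.

**Notation.** The bin width, the gain in resolution and the ridge parameter are
$$w=\min\Big\{1,\max\Big\{\frac L{\sqrt{mp}},(np)^{-1/3}\Big\}\Big\},\qquad X=\min\Big\{\frac{nw}m,\,m\Big\}^{1/6},\qquad \eta=X^{-3}.$$
Put $K=L^3$, $h_r=2K(2/3)^r$ and $\Lambda=L^{c_0}$, where $c_0$ is a sufficiently large absolute constant. If $X\ge\Lambda^2$, let $H$ be the largest integer with $h_H\ge\Lambda/X$. Otherwise let $H=0$. In both cases $H\le CL$. Set $h=h_H$ and $\mathcal T=h\mathbb Z\cap[-K,K]$.

To compute a *robust mean* of a sample, split it into $\lceil L^2\rceil$ equal parts and average each part. Return the average whose median distance to the others is smallest.

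Split the rows uniformly at random into three groups $\mathcal P,\mathcal Q,\mathcal R$ whose sizes differ by at most one, and let $q=|\mathcal Q|$. We describe the estimates for $i\in\mathcal R$; rotating the groups gives the others. Split the columns into $H+3$ equal batches, discarding remainders. Steps 1, 2 and 4, and each iteration of Step 3, use separate batches.

### 3.1 Step 1: Binning and Centering

Let $\hat V_j$ be $(p|\mathcal P|)^{-1}\sum_{i\in\mathcal P}M(i,j)Z(i,j)$, clipped to $[0,1]$. The following is done for each bin $b=0,\dots,\lfloor1/w\rfloor$. Define the selectors
$$\chi_*(j)=\mathbb 1\{bw\le\hat V_j<(b+1)w\},\qquad \chi_r(j)=\mathbb 1\{|\hat V_j-bw|\le2(H+2-r)w\}$$
for $0\le r\le H$. Let $\hat\mu_b$ be the average of $\chi_*$. For $i\notin\mathcal P$, let $x_i$ be the average of the observed $Z(i,j)$ with $\chi_H(j)=1$, clipped to $[0,1]$.

If $X<\Lambda^2$, put $\hat F_{i,b}(x)=\hat\mu_b\mathbb 1\{x_i\le x\}$ and skip Steps 2–4.

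Otherwise define
$$\tilde y_i(j)=\frac{M(i,j)(Z(i,j)-x_i)}{pw}.$$
For a polynomial $P$ in variables $(y_i)_{i\notin\mathcal P}$, let $[P]$ be obtained by deleting every monomial with a repeated variable. For $r\in\{0,\dots,H,*\}$, let $\hat E_rP$ be the robust mean of
$$w^{-1}\chi_r(j)\,[P](\tilde y(j))$$
over the current batch. The polynomial may be vector-valued or matrix-valued.

### 3.2 Step 2: Dimension Reduction

Write $Y=q^{-1/2}(y_i)_{i\in\mathcal Q}$. Let $U$ have orthonormal rows spanning the all-ones vector and the top $\lceil X\rceil$ eigenvectors of $\hat E_0(YY^\top)$. Our feature vector is $u=(1,UY)$.

### 3.3 Step 3: Sharpening

For each $t\in\mathcal T$, define $a_{0,t}$ by
$$a_{0,t}\cdot u=\frac1{2K}\Big(\frac1q\sum_{i\in\mathcal Q}y_i-t\Big).$$
For $r=1,\dots,H$, put
$$a_{r,t}=\big(\hat E_r(uu^\top)+\eta I\big)^{-1}\hat E_r\big(u\,\phi(a_{r-1,t}\cdot u)\big).$$

### 3.4 Step 4: Isotonic Regression

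Estimate the mass to the left of each step by
$$\hat\Psi(t)=\tfrac12\hat E_*\big(1-\phi(a_{H,t}\cdot u)\big)\quad(t<\max\mathcal T),\qquad \hat\Psi(\max\mathcal T)=\hat\mu_b/w.$$
For $|\beta_\circ|\le K^2$ and $\beta_t\in[\kappa^{-2}h,\kappa^2h]$, define $a_\beta$ by
$$a_\beta\cdot u=\beta_\circ+\tfrac12\sum_{t\in\mathcal T}\beta_t(1+a_{H,t}\cdot u).$$
For each $i\in\mathcal R$, let $\hat\beta$ minimize
$$a_\beta^\top\big(\hat E_H(uu^\top)+\eta I\big)a_\beta-2a_\beta\cdot\hat E_H(uy_i).\tag{3}$$
Put $\hat y_i(s)=\hat\beta_\circ+\sum_{t\le s}\hat\beta_t$ and
$$\hat F_{i,b}(x_i+wx)=w\,\hat\Psi\big(\max\{t\in\mathcal T:\hat y_i(t)\le x\}\big),$$
with value $0$ if the set is empty.

The output is $\hat F_i=\sum_b\hat F_{i,b}$, clipped to $[0,1]$.

**Handling exceptions.** We put $\hat F_{i,b}=0$ if $\hat\mu_b=0$, if a required average is empty, or if a matrix $\hat E_r(uu^\top)+\eta I$ is not positive definite.

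The algorithm uses polynomially many arithmetic operations, eigendecompositions and convex quadratic programs. Apart from the data, it needs only $p$ and $\kappa$.

## 4 Main Results

### 4.1 Theorem Statements

**Theorem 1.** Assume (1) and (2). For every base and every noise law in Section 2.1.1, the algorithm satisfies
$$\mathrm{Risk}(\hat F)\lesssim(np)^{-2/3}+(np)^{-1/3}(mp)^{-1/2}+m^{-1/3}(mp)^{-1}.$$

The proof occupies Appendices B–D.

**Theorem 2.** Assume (1) and (2), and let the noise be i.i.d. $N(0,\sigma^2)$. For every base and every estimator,
$$\mathbb E\|\hat F_1-F_1\|_{L^2[0,1]}^2\gtrsim(np)^{-2/3}+(np)^{-1/3}(mp)^{-1/2}.$$
This remains true if the estimator knows the base, the noise law and $g_2,\dots,g_m$.

**Proposition 1.** Assume (2), and let the noise be i.i.d. $N(0,\sigma^2)$. Suppose that the rows are identical and there are no calibration errors. Then every estimator has risk $\gtrsim1/(mp)$ at some base.

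Both lower bounds are proved in Section 5.

### 4.2 Implications

#### 4.2.1 On Collective Deconvolution

**Corollary 1 (Answer to the Question for many rows).** Assume (1), (2) and $m^5p\ge n^2$. For every base, the smallest risk attainable uniformly over the noise laws is
$$(np)^{-2/3}+(np)^{-1/3}(mp)^{-1/2},$$
up to powers of $L$, and the algorithm attains it. The condition on $m$ holds if $m\ge\sqrt n$, or if $p=1$ and $m\ge n^{2/5}$.

*Proof.* The third term in Theorem 1 is at most the second exactly when $m^5p\ge n^2$. ∎

Theorems 1 and 2 also locate the range of the rate conjectured in [1]. Up to logarithms, it is attainable in our model exactly when $mp\ge(np)^{2/3}$.

#### 4.2.2 On Repeated Measurements

The targets $F_i$ are themselves perturbed. The gain persists for the distribution function $F_V$ of the level, which is not perturbed.

**Corollary 2.** Under the assumptions of Theorem 1, there is an estimator $\hat F_V$ such that $\mathbb E\|\hat F_V-F_V\|_{L^2}^2$ is at most $C/m$ plus a constant times the risk in Theorem 1.

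*Proof.* Let $\hat g_i\in\mathcal G$ have distribution function closest in $L^2$ to $\hat F_i$. By Lemma 1(b) in Appendix A, $\|\hat g_i-g_i\|_2^2\le8\kappa^3\|\hat F_i-F_i\|_2^2$. The $W_i$ are independent and centered, so $\mathbb E\|m^{-1}\sum_ig_i-\bar g\|_2^2\le C/m$. Take $m^{-1}\sum_i\hat g_i$ as the quantile function of $\hat F_V$ and apply Lemma 1(a). ∎

Thus, when $m=\sqrt n$ and $mp=1$, miscalibrated instruments recover any admissible signal law at a polynomial rate. By Proposition 1, perfectly calibrated instruments do not.

## 5 Lower Bounds on the Estimation Error

For $x\in\mathbb R^d$, let $\mathcal E(x)$ be the function $z\mapsto e^{z\cdot x-|x|^2/2}$, regarded as an element of $L^2(N(0,I_d))$. Its second derivative in unit directions $a,a'$ is
$$\big\{(a\cdot(z-x))(a'\cdot(z-x))-a\cdot a'\big\}\mathcal E(x).$$
On any ball of fixed radius about the origin, this has norm bounded independently of $d$.

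### 5.1 Proof of Theorem 2

Choose $\delta=2^{-l}$ within a factor of two of
$$c\max\{(np)^{-1/3},(np)^{-1/6}(mp)^{-1/4}\},$$
with $c$ small. The interval $\mathcal I$ contains at least $c/\delta$ disjoint cells $Q=[(k-1)\delta,(k+2)\delta]$. Fix one, and let $\mu_k=\mathbb E\psi_{lk}(V)\in[\delta/\kappa,\kappa\delta]$.

Given $\xi$, obtain $\xi'$ by adding $\mu_{k+1}/(2\kappa\delta)$ to $\xi_{1lk}$ and subtracting $\mu_k/(2\kappa\delta)$ from $\xi_{1,l,k+1}$. This changes only the first row, by a function $\rho_l\zeta$ supported on $Q$. It satisfies
$$|\zeta|\le\tfrac12,\qquad \mathbb E\zeta(V)=0,\qquad c\delta\le\mathbb E\zeta(V)^2\le C\delta.$$

**Divergence for one column.** Condition on a mask that reveals $d$ entries, including row 1. Let $P,P'$ be the two laws of these entries. Rescale so that the noise has variance one, and let $\gamma(v),\gamma'(v)\in\mathbb R^d$ be the two mean vectors. Convexity gives
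$$\mathrm{KL}(P'\|P)\le C\rho_l^2\delta.\tag{4}$$
We claim that also
$$\mathrm{KL}(P'\|P)\le C\rho_l^2\delta^4d^{3/2}.\tag{5}$$
For $\delta>d^{-1/2}$ this follows from (4).

Otherwise, choose an interval $Q^+$ with $Q\subset Q^+\subset\mathcal I$ and length $\min\{|\mathcal I|,3d^{-1/2}\}$. Put $\bar\gamma=\mathbb E[\gamma(V)\mid V\in Q^+]$. On $Q^+$, both mean vectors are within distance $C$ of $\bar\gamma$. Jensen's inequality gives the pointwise bound
$$\frac{dP}{dN(\bar\gamma,I_d)}\ge\mathbb P(V\in Q^+)\exp\Big(-\tfrac12\mathbb E\big[|\gamma(V)-\bar\gamma|^2\,\big|\,V\in Q^+\big]\Big)\ge\frac c{\sqrt d}.$$
Bounding KL by $\chi^2$ therefore yields
$$\mathrm{KL}(P'\|P)\le C\sqrt d\,\big\|\mathbb E[\mathcal E(\gamma'(V)-\bar\gamma)-\mathcal E(\gamma(V)-\bar\gamma)]\big\|_{L^2}^2.$$
For $v\in Q$, the difference inside the expectation is
$$\rho_l\zeta(v)\big\{\partial_1\mathcal E(\gamma(k\delta)-\bar\gamma)+R(v)\big\},\qquad \|R(v)\|_{L^2}\le C\sqrt d\,\delta.$$
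It vanishes outside $Q$. The leading term has mean zero, so the expectation has norm at most $C\rho_l\sqrt d\,\delta^2$. This proves (5).

**Combining the cells.** Row 1 is observed with probability $p$. Given that it is, $\mathbb Ed^{3/2}\le C(mp)^{3/2}$. The divergence for the whole data set is therefore at most
$$Cnp\,\delta^3\min\{1,\delta^3(mp)^{3/2}\}\le\tfrac12.$$

As in the proof of Corollary 2, convert $\hat F_1$ to $\hat g\in\mathcal G$ with $\|\hat g-g_1\|_2^2\le8\kappa^3\|\hat F_1-F_1\|_2^2$. Let $R_Q(\xi)$ be the expectation, given $\xi$, of $\int_{\bar g(\theta)\in Q}(\hat g-g_1)^2\,d\theta$. Le Cam's two-point inequality gives
$$R_Q(\xi)+R_Q(\xi')\ge c\rho_l^2\delta.$$
Integrate over those $\xi$ whose two affected coordinates lie in $[-1/2,1/2]$. This set has probability $1/4$, and its translate stays in the support of the uniform law. Hence $\mathbb ER_Q\ge c\rho_l^2\delta$. Summing over the cells gives $c\rho_l^2\gtrsim\delta^2$. ∎

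### 5.2 Proof of Proposition 1

Cut $[1/4,3/4]$ into $R=\lceil L\sqrt{mp}/\sigma\rceil$ equal intervals. Let $\pi$ be the Legendre polynomial $P_r$, with $r=\lceil L^2\rceil$, transplanted to each interval. The quantile functions of the densities $2\pm\pi$ are admissible bases.

Except with probability $ne^{-cL^2}$, every column has at most $L^2mp$ observations. The column mean is sufficient, and its noise has standard deviation at least $1/R$. Expand $\mathcal E$ in Hermite polynomials on each interval. All terms of degree below $r$ cancel, so the two laws of a column are within total variation $C(\sum_{k\ge r}1/k!)^{1/2}=o(1/n)$.

Since $\int_{-1}^xP_r=(P_{r+1}(x)-P_{r-1}(x))/(2r+1)$, the two distribution functions have squared distance at least $cR^{-2}r^{-3}\gtrsim1/(mp)$. Le Cam's inequality completes the proof. ∎

## 6 Discussion

### 6.1 Interpretation of the Results

The results support the view of [1] that collective deconvolution can be far easier than ordinary deconvolution. When $mp$ is small, the gain comes from the differences between rows, and it occurs even though the matrix cannot be estimated consistently. In the range of Corollary 1, not knowing the noise costs at most logarithmic factors.

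### 6.2 Limitations

We do not know the optimal rate when $m^5p<n^2$, although Theorem 1 still gives a polynomial rate whenever $m$ and $np$ are at least fixed powers of $n$. We have not optimized the logarithmic factors, which are large.

The proof uses two features of (1): the calibration errors are rough at every scale, and they are functions of the level $V$. We make no claim for smoother errors, or for errors defined in another coordinate.

## References

1. D. Shah and D. Song. Deconvolution with unknown error distribution interpreted as blind isotonic regression. arXiv:1803.03469.
2. R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83, 1988.
3. J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1991.
4. A. Delaigle, P. Hall and A. Meister. On deconvolution with repeated measurements. *Ann. Statist.* 36, 2008.
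5. É. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 2022.
6. R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
7. J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
8. C. Durot and D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.
9. Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.
10. N. Flammarion, C. Mao and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli* 25, 2019.
11. P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8, 2019.
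12. J. Douglas. Joint consistency of nonparametric item characteristic curve and ability estimation. *Psychometrika* 62, 1997.
13. D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51, 2004.
14. A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.
15. J. Anderson, M. Belkin, N. Goyal, L. Rademacher and J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.
16. Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 2008.
17. P. Lo and Y. Khoo. Method of moments for estimation of noisy curves. arXiv:2410.23220.
18. R. McWeeny. Some recent advances in density matrix theory. *Rev. Mod. Phys.* 32, 1960.
19. L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.
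20. D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17, 2016.
21. J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

## Appendix A. Distribution Functions and Quantile Functions

**Lemma 1.**

(a) Let $\nu$ be a finite measure on $\mathbb R$ with density at most $C_1$. Let $y:\mathbb R\to\mathbb R$ be continuous with difference quotients at least $1/C_2$, and let $\hat y$ be nondecreasing. Then
$$\int\big(\nu\{y\le x\}-\nu\{\hat y\le x\}\big)^2dx\le C_1C_2\|y-\hat y\|_\nu^2.$$

(b) If $g,g'\in\mathcal G$ have distribution functions $F,F'$, then $\|g-g'\|_2^2\le2\kappa^3\|F-F'\|_2^2$.

*Proof.* (a) The symmetric difference of the two sublevel sets is an interval $S_x$ with endpoint $y^{-1}(x)$. Hence
$$\nu(S_x)^2\le2C_1\int_{S_x}|s-y^{-1}(x)|\,d\nu\le2C_1C_2\int_{S_x}|y(s)-x|\,d\nu.$$
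A point $s$ belongs to $S_x$ only if $x$ lies between $y(s)$ and $\hat y(s)$. Integrate over $x$.

(b) Let $D=|g(\theta)-g'(\theta)|\le1$. At the points $g(\theta)$ and $g'(\theta)$, in some order, $|F-F'|$ is at least $\min(D/\kappa,\theta)$ and $\min(D/\kappa,1-\theta)$. One of these equals $D/\kappa$. Square, integrate over $\theta$, and use that both densities are at most $\kappa$. ∎

## Appendix B. Prelude to the Proof of Theorem 1: A Single Bin

The loss is at most one. We may therefore assume that $L$ is large and $m,np\ge L^{10}$, since otherwise the theorem is trivial.

We call an event *overwhelming* if it fails with probability at most $Ce^{-cL^2}$. We use only polynomially many such events, so we may work on their intersection. In Appendices B and C, hidden factors do not depend on $c_0$.

### B.1 Local Coordinates

Let $\Pi$ be the average of the $\gamma_i$ over $i\in\mathcal P$. Call a column *good* if $|\hat V_j-\Pi(V_j)|\le w$. This always holds when $w=1$. Otherwise $L/\sqrt{mp}\le w<1$, and Bernstein's inequality makes it overwhelming given $V_j$.

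For the analysis, multiply every selector by the indicator that its column is good. With overwhelming probability this does not change the output. Given $V_j$, the modified selectors are still independent of the rows outside $\mathcal P$.

Call the bin $b$ *active* if $|\Pi(v^*)-bw|\le2w$ for some $v^*\in\mathcal I$. In an inactive bin, $\chi_*=0$ and the output is zero. Fix an active bin and such a $v^*$. For $-1\le r\le H$, let
$$I_r=\{v\in\mathcal I:|\Pi(v)-bw|\le(2(H+2-r)-1)w\}.$$
These are nested intervals with lengths between $w/\kappa^2$ and $CLw$.

With overwhelming probability, each center $x_i$ averages at least $cnpw/L$ observations with levels in $I_{-1}$. Since $npw^3\ge1$, the sub-Gaussian bound gives
$$|x_i-\gamma_i(v)|\le L^2w\qquad(v\in I_{-1}).\tag{6}$$
We condition on the centers from now on.

Define $y_i=(\gamma_i(v)-x_i)/w$ and the local coordinate
$$s=\frac{v-v^*}w+\frac1q\sum_{i\in\mathcal Q}y_i(v^*).$$
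We regard $y_i$, $Y$ and $u$ as functions of $s$, and the $I_r$ as intervals in $s$. Then $I_{-1}\subset[-K/2,K/2]$. The functions $y_i$, $Y$ and $u$ are $\kappa^2$-Lipschitz and have size $\tilde O(1)$.

For $r\in\{0,\dots,H,*\}$, let
$$\nu_r(ds)=w^{-1}\mathbb P(s\in ds,\ \chi_r=1).$$
These measures have densities at most $\kappa$, and $\nu_*\le\nu_H\le\dots\le\nu_0$. For $0\le r\le H$, the measure $\nu_r$ is supported on $I_{r-1}$ and has density at least $1/(2\kappa)$ on $I_r$.

In the rest of Appendix B and in Appendix C, assume $X\ge\Lambda^2$. We will use
$$m\ge X^6,\qquad nw\ge mX^6\ge X^{12},\qquad mpw^2\ge1.\tag{7}$$

### B.2 Support Lemma to Control the Moments

Let $G_r=\int uu^\top d\nu_r$.

**Lemma 2.** Let $a$ be determined by earlier batches. With overwhelming probability:

(a) $\|\hat E_0(YY^\top)-\int YY^\top d\nu_0\|\lesssim X^{-3}$.

(b) $\|\hat E_r(uu^\top)-G_r\|\lesssim X^{-5}$.

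(c) $|\hat E_r(u\phi(a\cdot u))-\int u\phi(a\cdot u)\,d\nu_r|\lesssim(1+|a|)^3X^{-11/2}$. The same bound holds for $\hat E_*(1-\phi(a\cdot u))$.

(d) $|\hat E_H(uy_i)-\int uy_i\,d\nu_H|\lesssim X^{-5/2}$ for $i\in\mathcal R$.

*Proof.* Suppose that the mean of each part has root mean square error at most $\epsilon$ about its expectation. By Markov's and Hoeffding's inequalities, it is overwhelming that more than half of the parts have error at most $2\epsilon$. The robust mean then has error at most $6\epsilon$. Each part has $\gtrsim n$ columns, so it suffices to bound biases and second moments.

Given $s$, the $\tilde y_i$ are independent with means $y_i(s)$. By (7), $\mathbb E\tilde y_i^2\le C/(pw^2)\le Cm$. Thus $\tilde Y=q^{-1/2}(\tilde y_i)_{i\in\mathcal Q}$ satisfies
$$\mathbb E\tilde Y_i^2\le C,\qquad \max_i|Y_i|\lesssim m^{-1/2},\qquad |Y|\lesssim1.$$

Consider $P=\prod_{k\le d}(\alpha_k\cdot Y)$, with $d\le4$ and unit vectors $\alpha_k$. Independence gives $\mathbb E([P](\tilde Y)\mid s)=[P](Y)$. Any pair of coinciding indices contributes at most $\sum_i|\alpha_{ki}\alpha_{k'i}|Y_i^2\lesssim1/m$, and every other factor is $\tilde O(1)$. So
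$$|[P](Y)-P(Y)|\lesssim1/m.$$

Next substitute $\tilde Y=Y+\epsilon$ and expand $[P]$. There are at most $16$ terms. Each is a multilinear form in distinct coordinates of $\epsilon$, with squared coefficients summing to $\tilde O(1)$. Orthogonality gives $\mathbb E([P](\tilde Y)^2\mid s)\lesssim1$.

Since $\mathbb E\chi_r\lesssim w$, each such scalar moment has stochastic error $\tilde O((nw)^{-1/2})=\tilde O(X^{-6})$. The bias is $\tilde O(1/m)$ in every unit direction. As $u$ has $O(X)$ coordinates, (b) and (c) follow.

In (d) there is no bias, and each coordinate has second moment $\tilde O(m)$ given $s$. The error is $\tilde O(\sqrt{Xm/(nw)})=\tilde O(X^{-5/2})$.

For (a), we use [21, Theorem I]. For independent centered symmetric $q\times q$ matrices $S_j$, it gives
$$\Big(\mathbb E\Big\|\sum S_j\Big\|^2\Big)^{1/2}\le C\sqrt{\log 2q}\,\Big\|\sum\mathbb ES_j^2\Big\|^{1/2}+C\log(2q)\big(\mathbb E\max_j\|S_j\|^2\big)^{1/2}.$$
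Let $B$ be $\tilde Y\tilde Y^\top$ with its diagonal deleted. Then
$$(B^2)_{ik}=\tilde Y_i\tilde Y_k\sum_{i'\ne i,k}\tilde Y_{i'}^2.$$
Given $s$, the expectation is at most $Cm$ on the diagonal, and at most $Cm|Y_iY_k|$ in absolute value elsewhere. Hence $\|\mathbb E(B^2\mid s)\|\lesssim m$.

Also $\|B\|\le2|\tilde Y|^2$. Binomial and sub-Gaussian moment bounds of order $L$, together with $mp\ge1$, give
$$\big(\mathbb E\max_j|\tilde Y(j)|^4\big)^{1/2}\lesssim\frac{mp}{mp^2w^2}\le m.$$
The stochastic error is therefore $\tilde O(\sqrt{m/(nw)}+m/(nw))$. The deleted diagonal causes bias $\tilde O(1/m)$. Now use (7). ∎

### B.3 Support Lemma on Approximation by the Features

For $f\in C^2[-K,K]$, define
$$\mathcal N(f)=\|f\|_\infty+\big(\|f'\|_2\,\|f''\|_2\big)^{1/2}.$$

**Lemma 3.** With overwhelming probability,
$$\Big|\frac1q\sum_{i\in\mathcal Q}y_i(s)-s\Big|\lesssim m^{-1/2}\qquad(s\in I_{-1}),\tag{8}$$
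and for every $f\in C^2[-K,K]$ there is a vector $a(f)$ with
$$|a(f)|+\eta^{-1/2}\|a(f)\cdot u-f\|_{\nu_0}\lesssim\mathcal N(f).\tag{9}$$

*Proof.* **Concentration.** Apply Hoeffding's inequality to the random group $\mathcal Q$ and to the $\xi_{ilk}$. Use a net of spacing $(mn)^{-2}$ to make the bounds uniform over $v,v'\in\mathcal I$ with $|v-v'|\le Kw$. For all levels with $2^l\le mn$, we obtain
$$\begin{aligned}
\frac1q\sum_{i\in\mathcal Q}(\gamma_i(v)-\gamma_i(v'))&=v-v'+\tilde O(w/\sqrt m),\\
\frac1q\sum_{i\in\mathcal Q}\xi_{ilk}(\gamma_i(v)-\gamma_i(v'))&=\frac{\rho_l}3(\psi_{lk}(v)-\psi_{lk}(v'))+\tilde O(w/\sqrt m),\\
\frac1q\sum_{i\in\mathcal Q}\xi_{ilk}\xi_{il'k'}&=\tilde O(1/\sqrt m)\qquad\text{if }(l,k)\ne(l',k').
\end{aligned}\tag{10}$$
The first line uses the fact that the base rows average to $v$. It proves (8).

**Linear forms for hats.** In the coordinate $s$, level $l$ has mesh $\delta_l=2^{-l}/w$, and $\rho_l/w\gtrsim\delta_l$. Keep the levels from $\delta_l\in(1/2,1]$ down to $\delta_l\in(1/(2X),1/X]$, and keep the hats that meet $I_{-1}$. There are $\tilde O(X)$ of them. Put
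$$\alpha_{lk}=\frac{3w}{\rho_l\sqrt q}(\xi_{ilk})_{i\in\mathcal Q}.$$
By (10), uniformly on $I_{-1}$,
$$\alpha_{lk}\cdot(Y-Y(v^*))=\psi_{lk}-\psi_{lk}(v^*)+\tilde O(\delta_l^{-1}m^{-1/2}).\tag{11}$$
Since $X\le\sqrt m$, the last line of (10) and Gershgorin's theorem give
$$\Big|\sum c_{lk}\alpha_{lk}\Big|^2\lesssim\sum c_{lk}^2/\delta_l^2.$$

Let $f_0$ be the piecewise linear interpolant of $f$ on the finest mesh. On $I_{-1}$, write it in the Faber–Schauder form $f_0=\sum c_{lk}\psi_{lk}$. At the first level the coefficients are values of $f$. At later levels they are midpoint second differences, so
$$\sum_kc_{lk}^2\le C\min\{\delta_l\|f'\|_2^2,\ \delta_l^3\|f''\|_2^2\}\le C\delta_l^2\|f'\|_2\|f''\|_2.$$
Thus $\sum c_{lk}^2/\delta_l^2\lesssim\mathcal N(f)^2$. Similarly,
$$\|f-f_0\|_{\nu_0}\le C\min\{X^{-1}\|f'\|_2,\ X^{-2}\|f''\|_2\}\le CX^{-3/2}\mathcal N(f).$$

Put $\alpha=\sum c_{lk}\alpha_{lk}$ and $\alpha_\circ=f_0(v^*)-\alpha\cdot Y(v^*)$. Both have size $\tilde O(\mathcal N(f))$. By Cauchy–Schwarz, the errors in (11) total $\tilde O(\sqrt{X/m}\,\mathcal N(f))$. Hence
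$$\|\alpha_\circ+\alpha\cdot Y-f\|_{\nu_0}\lesssim X^{-3/2}\mathcal N(f).$$

**Projection.** Let $G=\int YY^\top d\nu_0$ and $D=\lceil X\rceil$. Approximating the Lipschitz function $Y$ by a step function with $\lfloor D/2\rfloor$ pieces shows that
$$\sum_{k>D/2}\lambda_k(G)\lesssim D^{-2}.$$
Therefore $\lambda_{D+1}(G)\lesssim X^{-3}$. By Lemma 2(a) and Weyl's inequality, $z^\top Gz\lesssim X^{-3}|z|^2$ whenever $Uz=0$. Apply this to $z=\alpha-U^\top U\alpha$, and take $a(f)=(\alpha_\circ,U\alpha)$. ∎

## Appendix C. Analysis of the Sharpening Step

### C.1 Support Lemma on the Ideal Iterates

For $s,t\in[-K,K]$, define
$$f_{r,t}(s)=\phi^{\circ r}\Big(\frac{s-t}{2K}\Big),\qquad \omega_{r,t}(s)=e^{-|s-t|/(2h_r)}.$$

**Lemma 4.** We have $|f_{r,t}|\le1$ and
$$|f_{r,t}-\operatorname{sgn}(\cdot-t)|+h_r|f_{r,t}'|+h_r^2|f_{r,t}''|\le C\omega_{r,t}.$$

*Proof.* Put $\lambda=3/2$ and $\Phi_r=\phi^{\circ r}$. We have
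$$\phi'(x)=\lambda(1-x^2),\qquad 1-\phi(x)^2=(1-x^2)^2(1-x^2/4).$$
These identities imply $(\operatorname{artanh}\circ\,\phi)'\ge\lambda\operatorname{artanh}'$ on $(-1,1)$. Hence $|\Phi_r(x)|\ge\tanh(\lambda^r|x|)$, and
$$1-\Phi_r(x)^2\le4e^{-2\lambda^r|x|}.$$
By the chain rule,
$$\Phi_r'=\lambda^r\prod_{i<r}(1-\Phi_i^2),\qquad \Phi_r''=-2\lambda^r\sum_{i<r}\Phi_i\Phi_i'\prod_{k<r,\,k\ne i}(1-\Phi_k^2).$$
Keeping the last factor gives $|\Phi_r'|\le4\lambda^re^{-\lambda^r|x|}$. In $\Phi_r''$, the terms with $i<r-1$ contain that factor too, and $|\Phi_i'|\le\lambda^i$. For $i=r-1$, use the bound just proved. Thus $|\Phi_r''|\le C\lambda^{2r}e^{-\lambda^r|x|/2}$. Rescaling proves the lemma. ∎

We record two consequences. Since $\mathcal T$ has spacing $h\le h_r$,
$$\sum_{t\in\mathcal T}\omega_{r,t}\le Ch_r/h,\qquad \int\omega_{r,t}\,ds\le Ch_r.$$
For a unit vector $(c_t)$, Cauchy–Schwarz then shows that $f=\sum_tc_tf_{r,t}$ satisfies $\|f'\|_2^2\le C/h$ and $\|f''\|_2^2\le C/(hh_r^2)$. Consequently,
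$$\mathcal N(f_{r,t})\lesssim1/h_r,\qquad \mathcal N(f)+\|f'\|_\infty\lesssim1/h.\tag{12}$$

### C.2 Control of the Computed Iterates

Let $e_{r,t}=a_{r,t}\cdot u-f_{r,t}$.

**Proposition 2.** If $c_0$ is sufficiently large, the following hold with overwhelming probability. There is $B=\tilde O(1)$ such that, for $0\le r\le H$ and $t\in\mathcal T$,
$$\max\big\{|a_{r,t}|,\ \eta^{-1/2}\|e_{r,t}\|_{\nu_r}\big\}\le\frac{(r+1)B}{h_r},\qquad \sup_{s\in I_r}\sum_te_{r,t}(s)^2\le\frac19.\tag{13}$$
Moreover, for every unit vector $(c_t)$ and $1\le r\le H$,
$$\Big|\sum_tc_ta_{r,t}\Big|+\eta^{-1/2}\Big\|\sum_tc_te_{r,t}\Big\|_{\nu_r}\lesssim\frac1h.\tag{14}$$

*Proof.* We use induction on $r$. For $r=0$, (13) follows from (8), because $m^{-1/2}\le X^{-3}$ and $|\mathcal T|\lesssim X$. Suppose that (13) holds at $r-1$.

**Decomposition.** Define the population ridge operator and its norm by
$$R_rf=(G_r+\eta I)^{-1}\int uf\,d\nu_r,\qquad \|a\|_r^2=\|a\cdot u\|_{\nu_r}^2+\eta|a|^2.$$
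The operator is linear and satisfies $\|R_rf\|_r\le\|f\|_{\nu_r}$. Also, $R_rf$ minimizes $\|a\cdot u-f\|_{\nu_r}^2+\eta|a|^2$ over $a$. Comparing it with $a(f)$ from Lemma 3 gives
$$|R_rf|+\eta^{-1/2}\|R_rf\cdot u-f\|_{\nu_r}\lesssim\mathcal N(f).\tag{15}$$
Write
$$a_{r,t}=R_rf_{r,t}+R_rd_t+z_t,\qquad d_t=\phi(f_{r-1,t}+e_{r-1,t})-\phi(f_{r-1,t}).\tag{16}$$
Here $z_t$ is the error from using estimated moments.

**Statistical error.** By the induction hypothesis, $|a_{r-1,t}\cdot u|\le4/3$ on $I_{r-1}$, which contains the support of $\nu_r$. The population update $a^\dagger=R_r\phi(a_{r-1,t}\cdot u)$ therefore has $|a^\dagger|\lesssim\eta^{-1/2}$.

Let $\hat G=\hat E_r(uu^\top)$, and let $\epsilon$ be the vector error in Lemma 2(c). Then
$$(\hat G+\eta I)z_t=\epsilon+(G_r-\hat G)a^\dagger.$$
For large $c_0$, Lemma 2(b) gives $\|\hat G-G_r\|\le\eta/2$. Hence
$$\|z_t\|_r\le2\eta^{-1/2}\big|\epsilon+(G_r-\hat G)a^\dagger\big|\lesssim\eta^{-1/2}\big(X^{-11/2}h_r^{-3}+X^{-7/2}\big).$$
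The ratio of the last expression to $\sqrt{\eta/h_r}$ is
$$(Xh_r)^{-5/2}+(h_r/X)^{1/2}\lesssim1/\Lambda.$$
For large $c_0$ we conclude that
$$\|z_t\|_r\le\sqrt{\eta/h_r}.\tag{17}$$

**Individual bounds.** On $[-4/3,4/3]$ we have $|\phi'|\le3/2$. This is exactly the factor by which $1/h_r$ grows at each step. Thus
$$\|d_t\|_{\nu_r}\le\tfrac32\|e_{r-1,t}\|_{\nu_{r-1}}\le rB\sqrt\eta/h_r.$$
By (12) and (15), the first term of (16) contributes at most $B_0/h_r$ to each quantity in the first part of (13). Here $B_0=\tilde O(1)$ does not depend on $B$. The second term contributes at most $rB/h_r$. By (17), the third contributes at most $\sqrt{2K}/h_r$. The first part of (13) follows if $B\ge B_0+\sqrt{2K}$.

**Joint bounds.** The identity
$$\phi(f+e)-\phi(f)=\tfrac32(1-f^2)e-\tfrac32fe^2-\tfrac12e^3$$
and Lemma 4 give, on $I_{r-1}$,
$$|d_t|\le C\big(\omega_{r-1,t}+|e_{r-1,t}|\big)|e_{r-1,t}|.$$
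For a unit vector $(c_t)$, Cauchy–Schwarz and the second part of (13) at $r-1$ yield
$$\Big|\sum_tc_td_t\Big|^2\le C\Big(\frac{h_r}h+1\Big)\sum_tc_t^2e_{r-1,t}^2.$$
Integration gives
$$\Big\|\sum_tc_td_t\Big\|_{\nu_r}^2\lesssim\frac\eta{hh_r}\le\frac\eta{h^2}.$$
By (17), $\|\sum_tc_tz_t\|_r\le\sqrt{|\mathcal T|\eta/h_r}\lesssim\sqrt\eta/h$. Now apply (12) and (15) to $\sum_tc_tf_{r,t}$. Together with (16), these bounds prove (14).

**Pointwise bound.** Let $e=\sum_tc_te_{r,t}$. By (12) and (14), its Lipschitz constant is $\tilde O(1/h)$. The density of $\nu_r$ is bounded below on $I_r$. Averaging over a subinterval of length $1/X$ gives
$$\sup_{I_r}|e|\lesssim\frac1{Xh}+X^{1/2}\|e\|_{\nu_r}\lesssim\frac1{Xh}\le\frac1\Lambda.$$
For large $c_0$ this is at most $1/3$. Taking the supremum over unit vectors proves the second part of (13). All hidden factors are uniform in $r$, since $H\le CL$. ∎

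## Appendix D. Completing the Proof of Theorem 1

Fix $c_0$ as in Proposition 2. From now on $\Lambda=\tilde O(1)$.

Let $\mu_b=\mathbb E\chi_*$, and define
$$F_{i,b}(x)=\mathbb P(\gamma_i(V)\le x,\ \chi_*=1).$$
These functions sum to $F_i$, up to the negligible probability that a column is not good. We have $\mu_b\le Cw$. Bernstein's inequality gives, with overwhelming probability,
$$|\hat\mu_b-\mu_b|\lesssim\sqrt{w/n}.\tag{18}$$

### D.1 Error Within a Bin

Suppose first that $X\ge\Lambda^2$. Then $h\lesssim1/X$ and $\eta\le h^3$.

**Masses.** On $I_H$, the identity for $\phi(f+e)$ and Lemma 4 give
$$|\phi(a_{H,t}\cdot u)-\operatorname{sgn}(s-t)|\le C(\omega_{H,t}+e_{H,t}^2).$$
By (13), the integral against $\nu_*$ is $\tilde O(h+\eta/h^2)=\tilde O(h)$. Lemma 2(c) adds an error $\tilde O(X^{-5/2})$. Using (18) at the last grid point, we obtain
$$\max_{t\in\mathcal T}\big|\hat\Psi(t)-\nu_*\{s\le t\}\big|\lesssim h.\tag{19}$$

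**Row values.** Extend $y_i$ to $\mathbb R$ with slope one outside $I_{-1}$. For an admissible $\beta$, write
$$S_\beta(s)=\beta_\circ+\sum_{t\le s}\beta_t.$$
The choice $\beta_\circ^*=y_i(\min\mathcal T-h)$ and $\beta_t^*=y_i(t)-y_i(t-h)$ is admissible. It satisfies $|S_{\beta^*}-y_i|\le Ch$ on $[-K,K]$.

Every admissible $\beta$ has $\sum_t\beta_t^2\lesssim h$. So (14) and Lemma 4 give
$$|a_\beta|\lesssim h^{-1/2},\qquad \|a_\beta\cdot u-S_\beta\|_{\nu_H}\lesssim h^{1/2}\frac{\sqrt\eta}h+h\lesssim h.\tag{20}$$
By Lemma 2(b) and (d), the objective (3) differs from
$$\|a_\beta\cdot u-y_i\|_{\nu_H}^2-\|y_i\|_{\nu_H}^2$$
by at most
$$\tilde O\big((X^{-5}+\eta)/h+X^{-5/2}h^{-1/2}\big)=\tilde O(h^2),$$
uniformly in $\beta$. Comparing $\hat\beta$ with $\beta^*$ and using (20) yields
$$\|\hat y_i-y_i\|_{\nu_H}\lesssim h.\tag{21}$$

**Distribution function.** The density of $\nu_*$ is bounded, and $\mathcal T$ has spacing $h$. Hence (19) implies
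$$\hat F_{i,b}(x_i+wx)=w\,\nu_*\{\hat y_i\le x\}+\tilde O(wh).$$
On the other hand, $F_{i,b}(x_i+wx)=w\,\nu_*\{y_i\le x\}$. Let
$$J_{i,b}=[x_i-2K^2w,\ x_i+2K^2w].$$
Lemma 1(a) and (21) give
$$\|\hat F_{i,b}-F_{i,b}\|_{L^2(J_{i,b})}^2\lesssim w^3\epsilon^2,\qquad \epsilon=1/X.\tag{22}$$

If instead $X<\Lambda^2$, then (22) holds with $\epsilon=1$, because both functions are $\tilde O(w)$.

In both cases, $\hat F_{i,b}-F_{i,b}$ is zero to the left of $J_{i,b}$ and equals $\hat\mu_b-\mu_b$ to its right. If an active bin has $\hat\mu_b=0$, the same conclusions follow directly from (18), since $(nw)^{-1/2}\le\epsilon$.

### D.2 Summing over the Bins

The functions $\Pi$ and $\gamma_i$ are bi-Lipschitz. By (6), each point therefore belongs to $\tilde O(1)$ of the intervals $J_{i,b}$ for active bins. There are $O(1/w)$ bins, so (18) and (22) give
$$\max_i\|\hat F_i-F_i\|_{L^2[0,1]}^2\lesssim w^2\epsilon^2+\frac1{nw}\lesssim w^2\epsilon^2.$$
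For the last inequality, use (7) when $\epsilon=1/X$, and use $w\ge n^{-1/3}$ when $\epsilon=1$.

If $w=(np)^{-1/3}$, this bound is at most $\tilde O((np)^{-2/3})$. Otherwise $w\lesssim(mp)^{-1/2}$. Since $\epsilon\lesssim1/X$ in both cases,
$$w^2\epsilon^2\lesssim w^{5/3}(m/n)^{1/3}+w^2m^{-1/3}\lesssim(np)^{-1/3}(mp)^{-1/2}+m^{-1/3}(mp)^{-1}.$$
The exceptional events have total probability at most $Ce^{-cL^2}$, and the loss on them is at most one. This proves Theorem 1. ∎
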